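# SHORT PROOFS OF OPTIMALITY CONDITIONS FOR THE UNBALANCED PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Qiu and Du proved that a stationary point of $\|AQ-B\|_F^2$ on the Stiefel manifold is a global minimizer if its multiplier $\Lambda$ satisfies $\sigma_n^2(A)+\lambda_{\min}(\Lambda)\ge 0$, and is the only one if the inequality is strict. We obtain both assertions from one tangent-plane inequality. An equally short argument gives global optimality under the weaker assumption that an explicit matrix of order $n$ is positive semidefinite. We also give direct proofs of two of their necessary conditions, and show that their Theorem 4.4, a test for local optimality, has counterexamples for all $n>k\ge2$.

*Mathematics subject classification:* 65F20, 90C26, 90C46.
*Key words:* Procrustes problem, Stiefel manifold, Global minimizer, Convexity.

## 1. Introduction

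Let $A\in\mathcal R^{n\times n}$ and $B\in\mathcal R^{n\times k}$, where $1\le k\le n$. The orthonormal Procrustes problem is

$$\min_{Y\in\mathcal S} f(Y),\qquad f(Y)=\|AY-B\|_F^2,\qquad \mathcal S=\{Y\in\mathcal R^{n\times k}:Y^TY=I\}. \tag{1.1}$$

It is *balanced* for $k=n$ and *unbalanced* otherwise. We call $Q\in\mathcal S$ *stationary*, with *multiplier* $\Lambda$, if

$$A^TAQ+Q\Lambda=A^TB,\qquad \Lambda=\Lambda^T. \tag{1.2}$$

One singular value decomposition solves the balanced problem [6], whereas Shu [7] has shown that the unbalanced problem is NP-hard. Conditions that certify a given stationary point are therefore of interest. They were studied by Eldén and Park [4], by Zhang, Qiu and Du [10], and later in [9]. We take the main theorem of [10] to be its criterion for global optimality, Theorem 4.1: a stationary point solves (1.1) if

$$\sigma_n^2(A)+\lambda_{\min}(\Lambda)\ge0, \tag{1.3}$$

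and it is the unique solution if the inequality is strict.

We know of two earlier proofs. Both first establish an exact quadratic formula for $f(Y)-f(Q)$, and then weigh its two terms against each other. In [10] the formula is a separate lemma, and the estimate is made column by column in an eigenbasis of $\Lambda$. Chen, Cheng and Holtz [3, Theorem 3], who treat a more general weighted objective, expand the Lagrangian to second order and apply trace inequalities.

Our aim is to prove the theorem without that formula. Subtracting $\sigma_n^2(A)\|Y\|_F^2$ leaves $f$ convex and changes it only by a constant on $\mathcal S$. Under (1.3), the linear term of the resulting function at $Q$ is already a perfect square on $\mathcal S$, so the tangent-plane inequality finishes the proof. The earlier proofs are short, and the saving is accordingly modest: no preliminary identity, Lagrangian or trace inequality is needed. The shift itself is a standard device and is used in [3, Section 2.3] to form a convex relaxation.

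More is gained for [10, Theorem 4.4], a test for local optimality that rests on a spectral analysis of an operator on the tangent space. That test is incorrect as stated. Its hypotheses say that the two diagonal blocks of a certain symmetric matrix are positive definite. We prove in a few lines that if the whole matrix is positive semidefinite, then the stationary point is a *global* minimizer. This condition also contains (1.3).

Section 2 treats necessary conditions. Section 3, whose proofs are independent of Section 2, contains the main theorem and its extension. Section 4 gives the counterexample.

**Notations.** We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ for the Euclidean norm of a vector. The smallest singular value of $A$ is $\sigma_n(A)$. The columns of $Q$ and $B$ are $q_j$ and $b_j$. The matrix $H$ completes $Q$ to an orthogonal matrix $[Q,H]$, and is absent if $k=n$.

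## 2. Necessary Conditions for Global Minimizers

For $Q\in\mathcal S$, put $G=A^T(B-AQ)$, with columns $g_j$. Then (1.2) says that $G=Q\Lambda$ with $\Lambda$ symmetric. For every $\Delta$,

$$f(Q+\Delta)-f(Q)=\|A\Delta\|_F^2-2\langle G,\Delta\rangle. \tag{2.1}$$

The next two results are Theorems 3.2 and 3.4 of [10]. They are derived there from the structure of balanced solutions and from a theorem on least squares over a sphere, respectively. A reflection can replace each of these tools.

**Theorem 2.1.** *If $Q$ is a global minimizer of* (1.1)*, then $Q$ is stationary and $Q^TA^TB$ is symmetric positive semidefinite.*

*Proof.* For skew-symmetric $W$, the curve $e^{tW}Q$ lies in $\mathcal S$, so $\langle GQ^T,W\rangle=\langle G,WQ\rangle=0$. Hence $GQ^T=QG^T$. Multiplying by $Q$ gives $G=Q\Lambda$ with $\Lambda=G^TQ$, and then $\Lambda^T=Q^TG=\Lambda$. Thus $Q^TA^TB=Q^TA^TAQ+\Lambda$ is symmetric. For a unit vector $u\in\mathcal R^k$, (2.1) gives

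$$0\le f\big(Q(I-2uu^T)\big)-f(Q)=4\|AQu\|^2+4u^T\Lambda u=4u^TQ^TA^TBu. \qquad\square$$

**Theorem 2.2.** *For $Q\in\mathcal S$, the following are equivalent.*

(a) *$Q^TA^TB$ is symmetric, and each $q_j$ minimizes $\|Ay-b_j\|$ over the unit vectors $y$ orthogonal to the other columns of $Q$.*

(b) *$Q$ is stationary, and the diagonal entries of its multiplier satisfy $\lambda_{jj}\ge-\sigma_{\min}^2(A[q_j,H])$ for all $j$.*

*Proof.* Under (a), differentiation along the sphere gives $H^Tg_j=0$ for each $j$. So $G=Q\Lambda$, where $\Lambda=Q^TA^TB-Q^TA^TAQ$ is symmetric. Conversely, stationarity makes $Q^TA^TB$ symmetric. We may therefore assume (1.2) and compare the two conditions on the $j$th column.

Let $V$ be the range of $[q_j,H]$. The unit vectors $y\ne q_j$ in $V$ are exactly the reflections $y=q_j-2(v^Tq_j)v$, where $v\in V$ is a unit vector with $v^Tq_j\neq0$. Indeed, given $y$, take $v=(q_j-y)/\|q_j-y\|$. Since $v^Tg_j=\lambda_{jj}v^Tq_j$,

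$$\|Ay-b_j\|^2-\|Aq_j-b_j\|^2=4(v^Tq_j)^2\big(\|Av\|^2+\lambda_{jj}\big).$$

These vectors $v$ are dense in the unit sphere of $V$. Hence $q_j$ is a minimizer if and only if $\|Av\|^2+\lambda_{jj}\ge0$ on that sphere, which is the inequality in (b). $\square$

The density argument is the classical one for the trust-region subproblem; see Sorensen [8].

## 3. Sufficient Conditions for Global Minimizers

We now prove the main theorem, [10, Theorem 4.1].

**Theorem 3.1.** *Let $Q\in\mathcal S$ be stationary with multiplier $\Lambda$. If $\sigma_n^2(A)+\lambda_{\min}(\Lambda)\ge0$, then $Q$ is a global minimizer of* (1.1)*. If the inequality is strict, there is no other global minimizer.*

*Proof.* Put $s=\sigma_n^2(A)$ and, using the hypothesis, write $\Lambda+sI=RR^T$ with $R$ square. The function $g(Y)=f(Y)-s\|Y\|_F^2$ is convex on $\mathcal R^{n\times k}$, since $A^TA-sI$ is positive semidefinite. By (1.2), its gradient at $Q$ is $-2QRR^T$. A convex function lies above its tangent plane, so for $Y\in\mathcal S$,

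$$f(Y)-f(Q)=g(Y)-g(Q)\ \ge\ 2\langle QR,\,QR-YR\rangle=\|QR-YR\|_F^2,$$

where the two equalities use $\|Y\|_F=\|Q\|_F$ and $\|YR\|_F=\|QR\|_F$. In the strict case $R$ is invertible, and the right-hand side vanishes only for $Y=Q$. $\square$

Besides adding to $f$ a term that is constant on $\mathcal S$, we may add one whose maximum over $\mathcal S$ is attained at $Q$. This weakens the hypothesis. For a stationary $Q$, define

$$\lambda=\lambda_{\min}(\Lambda),\qquad K=A^TA+\lambda I+Q(\Lambda-\lambda I)Q^T. \tag{3.1}$$

Then (1.2) gives $KQ=A^TB$, and

$$[Q,H]^TK[Q,H]=\begin{bmatrix}B^TAQ& B^TAH\\ (AH)^TB&(AH)^TAH+\lambda I\end{bmatrix}. \tag{3.2}$$

**Theorem 3.2.** *Let $Q\in\mathcal S$ be stationary with multiplier $\Lambda$. For every $Y\in\mathcal S$,*

$$f(Y)-f(Q)\ge\langle Y-Q,\,K(Y-Q)\rangle, \tag{3.3}$$

*with equality if $\Lambda$ is a multiple of $I$. In particular, $Q$ is a global minimizer if $K$ is positive semidefinite, and the unique one if $K$ is positive definite.*

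*Proof.* Write $\Lambda-\lambda I=RR^T$ and set

$$g(Y)=f(Y)+\lambda\|Y\|_F^2+\|Y^TQR\|_F^2=\langle Y,KY\rangle-2\langle Y,KQ\rangle+\|B\|_F^2.$$

The right-hand side of (3.3) equals $g(Y)-g(Q)$. On $\mathcal S$, the term $\lambda\|Y\|_F^2$ is constant, and $\|Y^TQR\|_F\le\|QR\|_F=\|Q^TQR\|_F$. Hence $g(Y)-g(Q)\le f(Y)-f(Q)$, with equality if $R=0$. $\square$

**Remark.** Under (1.3), both $A^TA+\lambda I$ and $Q(\Lambda-\lambda I)Q^T$ are positive semidefinite, and the first is positive definite in the strict case. Thus Theorem 3.2 contains Theorem 3.1. It applies to more points: for $A=\operatorname{diag}(2,1,2)$ and $B=Q=[e_1,e_2]$, we have $\Lambda=\operatorname{diag}(-2,0)$, so (1.3) fails, while $K=\operatorname{diag}(2,1,2)$ is positive definite.

**Remark.** Let $k=n$. If $Q^TA^TB$ is symmetric, then $Q$ is stationary and (3.2) reduces to $Q^TA^TB$. Theorems 2.1 and 3.2 therefore show that $Q$ solves the balanced problem exactly when $Q^TA^TB$ is symmetric positive semidefinite. This is [10, Theorem 2.2]. For $k=1$, semidefiniteness of $K$ is again necessary as well as sufficient, by Theorem 2.2 above. We do not claim necessity for $1<k<n$.

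The proof of Theorem 3.2 uses the fact that $I-YY^T$ is positive semidefinite on $\mathcal S$. This is a known way of strengthening semidefinite relaxations [1, 2, 5]; see [7, Section 2.2] for problem (1.1). The theorem can be read as a closed-form choice of the multiplier for that constraint, namely $Q(\Lambda-\lambda I)Q^T$. We have not compared it with the conditions of [9], and make no claim of priority for it.

## 4. A Counterexample for Local Minimizers

Theorem 4.4 of [10] asserts that a stationary point is a local minimizer whenever

$$B^TAQ\ \text{ is positive definite}\qquad\text{and}\qquad\sigma_{\min}^2(AH)+\lambda_{\min}(\Lambda)>0. \tag{4.1}$$

These conditions say that the diagonal blocks of (3.2) are positive definite. The off-diagonal blocks, however, cannot be ignored.

**Theorem 4.1.** *For all $n>k\ge2$, there are matrices $A$, $B$ and a stationary point $Q$ satisfying* (4.1) *that is not a local minimizer of* (1.1)*.*

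*Proof.* First let $n=3$ and $k=2$. Take $Q=[e_1,e_2]$, $H=e_3$, and

$$A=\begin{bmatrix}2&0&0\\0&2&2\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\0&2\end{bmatrix},\qquad W=\begin{bmatrix}0&-1&1\\1&0&0\\-1&0&0\end{bmatrix}.$$

Then $A^T(B-AQ)=-2Q$, so $Q$ is stationary with $\Lambda=-2I$. Also $B^TAQ=2I$ and $\sigma_{\min}^2(AH)=5$, so (4.1) holds. On the other hand,

$$K=\begin{bmatrix}2&0&0\\0&2&4\\0&4&3\end{bmatrix},\qquad WQ=\begin{bmatrix}0&-1\\1&0\\-1&0\end{bmatrix},\qquad \langle WQ,KWQ\rangle=(2-8+3)+2=-1.$$

The curve $Y(t)=e^{tW}Q=Q+tWQ+O(t^2)$ lies in $\mathcal S$. By the equality case of (3.3),

$$f(Y(t))-f(Q)=-t^2+O(t^3),$$

which is negative for small $t\ne0$.

For general $n>k\ge2$, let $E$ consist of the first $k-2$ columns of $I_{n-3}$. Replace $A$, $B$, $Q$ by the block diagonal matrices $A\oplus2I_{n-3}$, $B\oplus2E$, $Q\oplus E$. The new point is stationary, with $\Lambda=(-2I_2)\oplus0$, $B^TAQ=2I_2\oplus4I_{k-2}$ and $\sigma_{\min}^2(AH)\ge4$. So (4.1) still holds, and $f$ takes the same values as before along $Y(t)\oplus E$. $\square$

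The step that fails in [10] comes just before its Lemma 4.2. Tangent vectors are written there as $QS+HX$ with $S$ skew-symmetric, and the subspace $X=0$ is taken to be invariant under the Hessian operator $\mathcal L$. But the second block of $\mathcal L(S,0)$ is $(AH)^TBS$, and $(AH)^TB=(0,4)$ in our example. Theorems 4.1–4.3 of [10] do not depend on this step.
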